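# A Short Proof of Key Pattern Learning in Two-layer Nonlinear Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional neural networks (CNNs) tend to develop filters that resemble the patterns deciding the label. The main theorem of Yu, Zhang and Zhu (2019) describes this effect for a two-layer max-pooling network trained by stochastic gradient descent. Its proof treats opposite, obtuse and acute pairs of class patterns separately, and follows a filter through eleven angular cases. In this work we replace that analysis by one inequality valid at every angle. It shows that a filter equals a multiple of its target direction plus a remainder of size about $\sqrt t$. Five of the theorem's six assertions follow at full strength, with the same explicit iteration bound and, in four of them, a better probability. The sixth, the accuracy bound for acute patterns, is false as printed, and we give a counterexample. We prove it with its original constant under an explicit condition on the learning rate, and with an angle-dependent constant for every learning rate.

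## 1 Introduction

A convolutional filter followed by max pooling can detect a pattern wherever it occurs in an image. It is less clear why gradient descent should find such a filter, since the pooling layer may often select patches that say nothing about the label.

Yu, Zhang and Zhu [1] studied this question for inputs made of one *key pattern*, which determines the class, and several random *non-key patterns*. Their Theorem 1 states that suitable filters converge in direction at a rate close to $t^{-1/2}$, and that the network reaches accuracy 1. Their proof projects each filter onto the span of the two key patterns and tracks the angle of the projection. This takes six cases when the key patterns form an obtuse angle and five when it is acute. The estimate for the orthogonal component splits further, according to which key pattern has the larger response.

In this work, we use a different decomposition. Each time a filter activates the key pattern of its own class, we set aside one step in its target direction. We then estimate the squared norm of everything that remains. Up to a second-order term, an example of the opposite class decreases this quantity by at least as much as an example of the filter's own class increases it. This holds at every position of the filter and for every pair of key patterns, so no angle has to be tracked. The same remainder bounds both the error in direction and the response to the wrong class. The three geometric regimes then differ only in a short check of which filters keep responding to a key pattern.

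That check also shows that assertion (3.2) of [1] needs an extra hypothesis. Proposition 1 disproves it as printed, and Theorem 1(3.2) gives a corrected form.

### 1.1 Related Works

**Pattern learning in CNNs.** The closest work is [1], and we know of no other proof of its theorem. We keep three ideas from it: counting steps at which no non-key pattern responds, cancelling the two labels in a second moment, and comparing linear growth with square-root growth. The choice of remainder and its one-step inequality are new, and no result of [1] is assumed. Brutzkus and Globerson [2] analyze max pooling with mutually orthogonal patterns and layerwise training. For sum pooling, Cao et al. [3] decompose filters into accumulated signal and noise coefficients, and Xiang and Chakraborty [4] prove alignment under gradient flow. These works concern different dynamics and do not contain the theorem.

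**Trajectory analysis of fully connected networks.** Comparing a linearly growing correlation with a linearly growing squared norm is the method of the perceptron convergence proof [5]. Brutzkus et al. [6] extended it to leaky ReLU networks. The division into living and dead neurons is also standard; see [7, 8].

## 2 Problem Setup

### 2.1 Data Distribution and Network Architecture

**Binary classification task.** The model is that of [1]. Let $p_+\ne p_-$ be unit vectors in $\mathbb R^d$ whose span has a nonzero orthogonal complement $V$. Put
$$c=\langle p_+,p_-\rangle\in[-1,1),\qquad \gamma=\max\{c,0\}.$$

**Definition 1 (The Clean Distribution $\mathcal D$).** The label $y$ is uniform on $\{1,-1\}$. The input $x=(x_1,\dots,x_k)$ consists of $k$ patterns in $\mathbb R^d$. One of them is the key pattern, equal to $p_+$ if $y=1$ and to $p_-$ if $y=-1$. The other $k-1$ are uniform on the unit sphere of $V$, independently of each other and of $y$.

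**CNN architecture.** With $h$ filters $W=(w_1,\dots,w_h)$, the network computes
$$F(x;W)=\sum_{i=1}^h a_i f(x;w_i),\qquad f(x;w)=\max\{0,\langle x_1,w\rangle,\dots,\langle x_k,w\rangle\}.$$
Its accuracy is $P_{(x,y)\sim\mathcal D}\{yF(x;W)>0\}$.

### 2.2 Learning Process

The signs $a_i$ are uniform on $\{1,-1\}$ and are not trained. The initial filters are uniform on the unit sphere. All these choices are independent of each other and of the data.

Training is stochastic gradient descent on the loss $-yF(x;W)$, with learning rate $\eta>0$ and one fresh example $(x,y)$ per step. If $f(x;w_i)=0$, the filter does not move. Otherwise it *activates* a pattern $x_j$ attaining the maximum, with ties broken arbitrarily, and
$$w_i\leftarrow w_i+\eta a_i y\,x_j .$$
Under *i.i.d. sampling* the examples are drawn from $\mathcal D$. Under *alternating sampling* the labels alternate, starting with either class, and each input is drawn from $\mathcal D$ given its label.

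For a given filter, let $w_t$ be its value after $t$ steps. Its *own* and *opposite* key patterns are $(p,p')=(p_+,p_-)$ if its sign is $1$, and $(p,p')=(p_-,p_+)$ otherwise. Define
$$q=p-\gamma p',\qquad A_t=\langle w_t,p\rangle,\qquad B_t=\langle w_t,p'\rangle,$$
and let $\theta_t$ be the angle between $w_t$ and $q$. In each of the three regimes, $q$ is the target direction of [1].

The filter is *alive* at time $t$ if $\max\{A_t,B_t\}>0$, and *dead* otherwise. A dead filter can move only parallel to $V$, so it stays dead.

## 3 Main Results

We state the convergence theorem first and the counterexample second. Both are proved in the Appendix. Constants in $\mathcal O(\cdot)$ in Theorem 1 depend only on $k,\eta,c,\sigma$.

### 3.1 Learning with Population Loss

**Theorem 1 (Learning with Clean Data).** Fix $\sigma\in(0,\frac12)$ and $\epsilon>0$, and put
$$t_0=\max\left\{\frac{(2^{k+2}-4)(h+2)}{\epsilon},\ \Big(\frac{(\eta+2)(h+2)}{\epsilon}\Big)^{\frac1\sigma},\ \Big(\frac{2^{k+1}(2h+1)}{\eta}\Big)^{\frac2{1-2\sigma}}\right\}.$$
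Say that a filter *aligns* if
$$P\{\sin\theta_t\le \mathcal O(t^{-(\frac12-\sigma)})\}\ge 1-\mathcal O(t^{-2\sigma}).$$

**(1)** Let $c=-1$, with i.i.d. sampling.

(1.1) Every filter aligns.

(1.2) For each $t\ge t_0$, the accuracy after $t$ steps is 1 with probability at least $1-(\frac12)^{h-1}-\epsilon$.

**(2)** Let $-1<c\le0$, with i.i.d. sampling.

(2.1) A filter aligns from every initial value with $A_0>0$.

(2.2) For each $t\ge t_0$, the accuracy after $t$ steps is 1 with probability at least $1-2(\frac34)^h-\epsilon$.

**(3)** Let $0<c<1$, with alternating sampling, and put $\varphi=\arccos c$.

(3.1) For all sufficiently large $T$ and all $t\ge0$,
$$P\big\{\sin\theta_{T+t}\le\mathcal O((T+t)^{-(\frac12-\sigma)})\ \big|\ A_T>0,\ B_T\le cA_T\big\}\ge1-\mathcal O(T^{-2\sigma}).$$
The same holds if we condition only on $A_T>0$, or only on the filter being alive at time $T$.

(3.2) For each sufficiently large $t$, the accuracy after $t$ steps is 1 with probability at least $1-2(1-\frac\rho2)^h-\epsilon$, where
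$$\rho=\frac{\varphi}{2\pi}+\max\Big\{0,\ \frac14-\eta\sqrt{\frac d{2\pi}}\cot\varphi\Big\}.$$
In particular, the probability is at least $1-2(\frac78)^h-\epsilon$ whenever $\eta\le\varphi\tan\varphi/\sqrt{2\pi d}$.

The numbering and the threshold $t_0$ are those of [1, Theorem 1]. There, the hypotheses of (2.1) and (3.1) are given as shaded regions of a figure. The appendix of [1] works with them as the sectors $\{A_0>0\ge B_0\}$ and $\{A_T>0,\ B_T\le cA_T\}$, and both are covered above. The failure exponent in (1.1), (2.1) and (3.1) improves from $\sigma$ to $2\sigma$. The constant in (2.2) improves from $\frac78$ to $\frac34$.

### 3.2 Learning with Nearly Parallel Key Patterns

In [1], the bound $1-2(\frac78)^h-\epsilon$ of (3.2) is asserted with no condition on $\eta$. Some condition is necessary.

**Proposition 1 (All Filters Can Die).** Fix any $k\ge2$, $h\ge1$ and $\eta>0$. Let $c=1-\frac1d$ and use alternating sampling. With probability tending to 1 as $d\to\infty$, the accuracy is at most $\frac12$ at all sufficiently large times.

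Since $2(\frac78)^6<1$, this contradicts the unrestricted assertion for every $h\ge6$. Our condition is mild at the parameters of the acute-angle experiment in [1]. There $d=10$, $c=0.472$ and $\eta=0.01$, while any $\eta\le0.25$ satisfies the condition.

## 4 Conclusion & Future Work

Alignment and perfect accuracy on the clean distribution follow from a binomial count and one second-moment estimate, whatever the angle between the key patterns. The only obstruction is that all filters of one sign may die. It remains to determine the exact survival probability for acute patterns, and to see whether the same remainder handles the noisy and finite-sample models of [1] at general angles.

## Appendix

### Notations

Fix a filter with sign $a$. Let $m_t$ and $n_t$ count its activations of $p$ and of $p'$ in the first $t$ steps. Non-key patterns lie in $V$, so
$$A_t=A_0+\eta(m_t-cn_t),\qquad B_t=B_0+\eta(cm_t-n_t).\tag{E1}$$
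Define the *remainder* $z_t$ by
$$w_t=\eta m_t\,q+z_t .$$
The definition of $q$ gives
$$q\perp V,\qquad q\perp\gamma p',\qquad \langle q,p'\rangle\le0,\qquad\langle q,p\rangle=1-\gamma^2 .$$

### Proofs for Section 3

#### Proof of Theorem 1

The estimates (E2) to (E5) below hold for every $c$ and every fixed unit vector $w_0$.

**(a) The remainder.** We show that, under either sampling scheme,
$$E\|z_t\|^2\le2(1+\eta)^2t\qquad(t\ge1).\tag{E2}$$

Let $s_t$ be $a$ times the label at step $t$. Let $\tilde x$ be the input at step $t+1$ with its key pattern set to $p'$. Write $z_{t+1}=z_t+\eta s_{t+1}u$.

- If $s_{t+1}=-1$, the input is $\tilde x$, and $u$ is the activated pattern or $0$. Since $\langle q,u\rangle\le0$, we get $\langle z_t,u\rangle\ge\langle w_t,u\rangle=f(\tilde x;w_t)$.
- If $s_{t+1}=1$, then $u$ is $0$, a non-key pattern, or $p-q=\gamma p'$. Each of these is orthogonal to $q$, and $0\le\gamma<1$. Hence $\langle z_t,u\rangle=\langle w_t,u\rangle\le f(\tilde x;w_t)$.

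In both cases $\|u\|\le1$, and therefore
$$\boxed{\ \|z_{t+1}\|^2\le\|z_t\|^2+2\eta\,s_{t+1}f(\tilde x;w_t)+\eta^2.\ }$$

Put $g(w)=Ef(\tilde x;w)$. This function is 1-Lipschitz and vanishes at $0$. Since the non-key patterns are independent of $(w_t,s_{t+1})$, summing gives
$$E\|z_t\|^2\le1+\eta^2t+2\eta\,E\sum_{j=1}^ts_j\,g(w_{j-1}).$$
Under i.i.d. sampling every term of the sum has mean zero. Under alternating sampling, pair consecutive terms starting from the last one. Each pair is at most $\eta$, and a leftover first term is at most 1. Either way $E\|z_t\|^2\le1+2\eta+2\eta^2t$, which gives (E2).

**(b) The key activations.**

*(b.1) A living filter activates key patterns often.* Call a step *quiet* if no non-key pattern has positive inner product with the current filter. By symmetry, this has probability at least $2^{1-k}$ given the past and the label. At a quiet step, the key pattern shown is activated if its response is positive.

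Under i.i.d. sampling, a living filter therefore activates a key pattern at the next step with conditional probability at least $2^{-k}$. Under alternating sampling, it does so within two steps with conditional probability at least $2^{1-k}$. Indeed, both key patterns are shown in those steps, and their responses do not change until one of them is activated.

Count a step (under alternation, a pair of steps) as a success if it contains a key activation or starts with a dead filter. The number of successes up to time $t$ stochastically dominates $\mathrm{Bin}(t,2^{-k})$, respectively $\mathrm{Bin}(\lfloor t/2\rfloor,2^{1-k})$. It is at most $m_t+n_t$ if the filter is alive at time $t$. Chebyshev's inequality gives
$$P\{\text{alive at }t,\ m_t+n_t<2^{-k-1}t\}\le\begin{cases}(2^{k+2}-4)/t&\text{(i.i.d.)},\\ \mathcal O(1/t)&\text{(alternating)}.\end{cases}\tag{E3}$$

*(b.2) Opposite activations are bounded by own activations.* Just after an activation of $p'$ we have $B>-\eta$. Applying (E1) at the last such step gives
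$$n_t=0\quad\text{or}\quad\eta n_t<B_0+\eta+\eta\gamma m_t.\tag{E4}$$
In particular, $\eta n_t\le1+\eta+\eta\gamma m_t$ always. With (E1), this yields
$$\eta(1+\gamma)m_t\ge\eta(m_t+n_t)-\eta-1,\qquad A_t\ge\eta(1-\gamma^2)m_t-\eta-2.\tag{E5}$$

*(b.3) Some initial values never lead to death.*

- If $c=-1$, then $B_t=-A_t$ and $A_t\in A_0+\eta\mathbb Z$. Almost surely $A_0\notin\eta\mathbb Z$, and then the filter never dies.
- If $c\le0$ and $A_0>0$, then $A_t\ge A_0>0$ by (E1).
- If $c>0$, $A_0>0$, and either $B_0\le0$ or $\langle w_0,q\rangle\ge c\eta$, then $A_t>0$ for all $t$. This is clear when $n_t=0$. Otherwise (E4) gives $n_t\le m_t$, and so $A_t\ge A_0$, in the first case. It gives $A_t>A_0-cB_0-c\eta\ge0$ in the second.

**(c) The angle.** Put
$$R_t=t^{\frac12+\sigma},\qquad L_t=(1-\gamma)(2^{-k-1}\eta t-\eta-1).$$
Call a filter *typical* at time $t$ if $\|z_t\|\le R_t$ and the event in (E3) does not occur. By (E2) and Markov's inequality,
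$$P\{\|z_t\|>R_t\}\le2(1+\eta)^2t^{-2\sigma}.\tag{E6}$$
So a filter is typical with probability $1-\mathcal O(t^{-2\sigma})$. By the first inequality of (E5), a typical living filter satisfies
$$\langle\eta m_tq,\,p\rangle=\eta(1-\gamma^2)m_t\ge L_t.\tag{E7}$$
It thus lies within distance $R_t$ of a nonnegative multiple of $q$ of length at least $L_t$. Once $L_t>R_t$, the angle $\theta_t$ is acute and
$$\sin\theta_t\le R_t/L_t=\mathcal O(t^{-(\frac12-\sigma)}).\tag{E8}$$
Together with (b.3), this proves (1.1) and (2.1).

For (3.1), let $T$ be large enough that $L_T>\eta+2$. A filter that is typical and alive at time $T$ never dies, by (E7), the second inequality of (E5), and the monotonicity of $m_t$. If it is also typical at time $T+t$, it satisfies (E8) at that time. Hence
$$P\{\text{alive at }T,\ \text{(E8) fails at }T+t\}=\mathcal O(T^{-2\sigma}).$$
Each conditioning event in (3.1) implies that the filter is alive at time $T$. Each also contains the event $\{A_0>0\ge B_0\}$, by (b.3) and the identity $B_T-cA_T=B_0-cA_0-\eta(1-c^2)n_T$. That event has probability $\varphi/2\pi$, so dividing proves (3.1).

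**(d) The accuracy.** Suppose that at time $t$ all filters are typical and each sign has a living filter. Take any $(x,y)$ in the support of $\mathcal D$. A living filter of sign $y$ has $f(x;w_t)\ge A_t\ge L_t-R_t$ by (E7). For a filter of sign $-y$, no pattern of $x$ has positive inner product with its $q$, so $f(x;w_t)\le\|z_t\|\le R_t$. The remaining filters contribute nonnegative terms to $yF$. Therefore
$$yF(x;W)\ge L_t-hR_t.\tag{E9}$$

For large $t$, the right side exceeds 1 and all filters are typical with probability at least $1-\epsilon$. We check that $t\ge t_0$ is large enough in parts (1) and (2), where $\gamma=0$. We may assume $\epsilon<1$. By (E3), (E6) and the first two terms of $t_0$, some filter fails to be typical with probability at most
$$\frac{h\epsilon}{h+2}+\frac{2h\epsilon^2}{(h+2)^2}\le\epsilon .$$
The first term of $t_0$ also gives $2^{-k-1}t\ge3$, and the third gives $2^{-k-1}\eta t\ge(2h+1)R_t$. Hence
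$$L_t\ge\tfrac23(2h+1)R_t-1\ge(h+1)R_t-1 .$$
Since $t\ge12$, the margin in (E9) is at least $R_t-1>1$.

It remains to find a living filter of each sign. Suppose that, for either sign, the initial values in (b.3) have probability at least $\rho$. The initializations are independent, so both signs have a filter that never dies with probability at least $1-2(1-\frac\rho2)^h$. Taking $\rho=1$ proves (1.2), and taking $\rho=\frac12$ proves (2.2).

For $c>0$, the sector $\{A_0>0\ge B_0\}$ has probability $\frac\varphi{2\pi}$. Also $\|q\|=\sin\varphi$, and the angle between $p$ and $q$ is $\frac\pi2-\varphi$. So the sector $\{A_0>0,\ \langle w_0,q\rangle>0\}$ has probability $\frac14+\frac\varphi{2\pi}$. Here $d\ge3$, so a coordinate of a uniform unit vector has density at most $\Gamma(\frac d2)/(\sqrt\pi\,\Gamma(\frac{d-1}2))\le\sqrt{d/(2\pi)}$. Removing the strip $0<\langle w_0,q\rangle<c\eta$ from the second sector therefore costs at most $\eta\sqrt{d/(2\pi)}\cot\varphi$. The larger of the two resulting bounds is the $\rho$ of (3.2). It is at least $\frac14$ when $\eta\le\varphi\tan\varphi/\sqrt{2\pi d}$. ∎

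#### Proof of Proposition 1

Once all filters are dead, $F(x;W)$ depends only on the non-key patterns, which are independent of $y$. The accuracy is then at most $\frac12$ forever, whichever label is assigned to $F=0$. Since $h$ is fixed, it suffices to show that one filter eventually dies with probability tending to 1.

**(a) The initial value.** Fix $K>1$ and an integer $J\ge1$, and let $d\to\infty$. Let $Z$ be standard normal, and let $v_t$ be the projection of $w_t$ onto $V$. We have $\sqrt d\,A_0\to Z$ in distribution, $E[d(A_0-B_0)^2]=2/d$, and $\|v_0\|\to1$ in probability. Put $\delta_K=P\{|Z|\notin[1/K,K]\}$. Outside an event of probability $\delta_K+o(1)$, either the filter starts dead or
$$\sqrt d\,A_0,\ \sqrt d\,B_0\in[1/K,K],\qquad\|v_0\|\ge\tfrac12 .$$
Fix an initial value of the latter kind. All estimates below are uniform over such values.

For $t\le2J$, (E1) shows that $A_t-A_0$ and $B_t-B_0$ are both within $2J\eta/d$ of $\eta(m_t-n_t)$. So, for large $d$ and $t\le 2J$:

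- if $m_t=n_t$, then $A_t,B_t\in(0,2K/\sqrt d\,]$;
- if $m_t=n_t+1$, then $B_t>\eta$;
- if $m_t=n_t-1$, then the filter is dead.

**(b) Each return to $m=n$ risks death.** Let $H_j$ be the event that each of the first $j$ steps with the filter's own label starts with $m=n$ and $\|v\|\ge\frac12$. Let $j<J$, and condition on a history in $H_j$ just before the $j$-th such step.

With probability at least $P\{Z>4K\}-o(1)$, a non-key response at this step exceeds $2K/\sqrt d$, so $p$ is not activated. The next step is then quiet with probability at least $2^{1-k}$. In that case $p'$ is activated and the filter dies with $m=n-1$, which excludes $H_{j+1}$. Thus, for large $d$,
$$P(H_J)\le(1-\beta)^{J-1},\qquad\beta=2^{-k}P\{Z>4K\}>0 .$$

**(c) A living filter keeps returning.** Each non-key response $\langle\xi,v\rangle$ in the first $2J$ steps has second moment at most $(1+2J\eta)^2/(d-2)$. With probability $1-o(1)$, all of them are smaller than $\eta/2$ in absolute value.

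On this event $\|v\pm\eta\xi\|\ge\|v\|$ at every non-key update, so $\|v_t\|\ge\frac12$ throughout. Moreover, a step that raises $m-n$ from 0 to 1 is followed at once by an activation of $p'$, because then $B>\eta$. A step that lowers $m-n$ from 0 to $-1$ kills the filter. Hence a filter that is alive at time $2J$ satisfies $H_J$.

Combining the three steps,
$$\limsup_{d\to\infty}P\{\text{the filter never dies}\}\le\delta_K+(1-\beta)^{J-1}.$$
Letting $J\to\infty$ and then $K\to\infty$ completes the proof. ∎
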